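# ON A SHORT PROOF OF THE SUFFICIENCY OF THE REFINED MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Ferreira and Smirnov: for control-affine problems on a fixed time interval, with $C^2$ data and a polyhedral control set, their *refined maximum principle* implies weak local optimality. The theorem is derived here from Gronwall's inequality, one integration by parts and the symmetry of a double integral. The argument also covers endpoint and state constraints, under the original conditions on the multipliers. When the initial state is not fixed, competing trajectories must start near the reference one. An example shows that this requirement, which the original statement omits, cannot be dropped.

2020 *Mathematics Subject Classification.* 49K15.

*Key words and phrases.* Refined maximum principle, sufficient condition, weak local minimum.

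## 1. Introduction

This note deals with first order sufficient conditions in optimal control. Under convexity assumptions, the sufficiency of the maximum principle follows from an integration by parts (see, for example, [6]). Ferreira and Smirnov [4] showed that for affine systems with a polyhedral control set a refined form of the principle gives weak local optimality without convexity. They treat the problem with fixed initial state and free final state [4, Theorem 3.3], and then problems with endpoint and state constraints [4, Theorem 4.1].

Their proof compares a trajectory with the solution of the variational equation by means of Filippov's theorem, and represents that solution and the adjoint function through the fundamental matrix. The remainder is absorbed by an integral inequality. To obtain this inequality they apply Pontryagin's maximum principle to a minimizer of an auxiliary nonconvex control problem.

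Here we prove both theorems without any of these constructions. We integrate by parts against the actual increment of the trajectory, and we get the integral inequality in one line by writing the square of an integral as a symmetric double integral. One of the three conditions in the refined maximum principle is never used, and the cost is seen to grow quadratically in the $L_1$-norm. When the initial state may vary, we understand weak local optimality in the usual sense, in which the initial states are close as well as the controls. The proof in [4] needs this too, and without it the statement is false (Example 1).

The ingredients have a history. Increment formulas obtained by integration by parts go back to Rozonoer [8]. Lower bounds for the first variation by the squared $L_1$-norm are familiar for bang-bang controls [3, 7]. Apart from [4, Lemma 3.2], the closest to ours is due to Casas, D. Wachsmuth and G. Wachsmuth ([1, Proposition 2.7], restated in [2, Theorem 2.3]), who cut the domain at a suitably tuned level of the switching function. The inequality also follows from the bathtub principle [5, Theorem 1.14], and we do not claim it as new. Symmetrization, itself a standard device, needs neither a choice of level nor a rearrangement, and it gives the sharp constant, twice as good as that of [1]. No result of the cited works is used in our proofs.

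## 2. Preliminary considerations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $|\cdot|_1$ and $|\cdot|_\infty$ for the norms of $L_1$ and $L_\infty$ on $[0,T]$, $A^*$ for the transpose of $A$, and meas for Lebesgue measure.

The basic problem is

$$\phi(x(T))\to\inf, \tag{2.1}$$

$$\dot x=f(t,x)+g(t,x)u,\quad u\in U, \tag{2.2}$$

$$x(0)=x_0. \tag{2.3}$$

The time $T>0$ is fixed, and $\phi:R^n\to R$, $f:R\times R^n\to R^n$, $g:R\times R^n\to R^{n\times m}$ are of class $C^2$. The set $U\subset R^m$ is *polyhedral*, that is, an intersection of finitely many closed half-spaces, and it may be unbounded. A *process* $(u,x)$ consists of a measurable $u$ and an absolutely continuous $x$ satisfying (2.2) almost everywhere. It is *admissible* if it meets the other constraints of the problem at hand.

Fix a process $(\hat u,\hat x)$ with $\hat u$ essentially bounded. (Section 3 shows that boundedness follows from the refined maximum principle.) Put

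$$F(t,x)=f(t,x)+g(t,x)\hat u(t),\qquad A(t)=\nabla_xF(t,\hat x(t)),\qquad B(t)=g(t,\hat x(t)).$$

For another process $(u,x)$, with any initial state, set

$$y=x-\hat x,\qquad v=u-\hat u,\qquad \delta=|y(0)|+|v|_1 .$$

Then $\dot y=F(t,x)-F(t,\hat x)+g(t,x)v$. Since $g$, $\nabla_xg$, $\nabla_xF$ and $\nabla_x^2F$ are bounded on the tube $|x-\hat x(t)|\le1$, there is $L\ge1$, independent of $(u,x)$, such that

$$|\dot y|\le L(|y|+|v|),\qquad |\dot y-Ay-Bv|\le L|y|(|y|+|v|) \tag{2.4}$$

at almost every $t$ with $|y(t)|\le1$.

As long as the trajectory stays in the tube, the first bound gives $|y(t)|\le L\delta+L\int_0^t|y|\,ds$, so $|y(t)|\le Le^{LT}\delta$ by Gronwall's inequality. If $\delta<\delta_0:=(Le^{LT})^{-1}$, then $|y|$ starts below $1$ and cannot reach $1$. Thus (2.4) holds almost everywhere on $[0,T]$, and

$$|y|_\infty=O(\delta),\qquad |\dot y-Ay-Bv|_1=O(\delta^2), \tag{2.5}$$

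with constants independent of $(u,x)$.

Now fix a function $p$ of bounded variation and a finite vector measure $\mu$ on $[0,T]$ with

$$dp=-A^*p\,dt+d\mu. \tag{2.6}$$

Jumps of $p$ at $0$ and $T$ count as atoms of $dp$. Since $y$ is absolutely continuous and $p$ is bounded, integration by parts and (2.5) give

$$\begin{aligned}\langle p(T),y(T)\rangle-\langle p(0),y(0)\rangle-\int_0^T\langle y,d\mu\rangle&=\int_0^T\langle p,\dot y-Ay\rangle dt\\&=\int_0^T\langle p,Bv\rangle dt+O(\delta^2).\end{aligned}$$

By Taylor's formula, $\phi(x(T))-\phi(\hat x(T))=\langle\nabla\phi(\hat x(T)),y(T)\rangle+O(\delta^2)$. Hence there is a constant $K$ such that every process with $\delta<\delta_0$ satisfies

$$\begin{aligned}\phi(x(T))-\phi(\hat x(T))\ge{}&\langle p(T)+\nabla\phi(\hat x(T)),y(T)\rangle-\int_0^T\langle y,d\mu\rangle-\langle p(0),y(0)\rangle\\&-\int_0^T\langle p,Bv\rangle dt-K\left(|y(0)|^2+|v|_1^2\right).\end{aligned} \tag{2.7}$$

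## 3. Refined maximum principle

The process $(\hat u,\hat x)$ satisfies the *refined maximum principle* with the function $p$ if there are a measurable $\sigma:[0,T]\to[0,\infty)$ and numbers $\gamma,a_0>0$ such that

(1) $\langle p(t),B(t)(u-\hat u(t))\rangle\le-\sigma(t)|u-\hat u(t)|$ for almost all $t$ and all $u\in U$;

(2) $\operatorname{meas}\{t\mid\sigma(t)<a\}\le\gamma a$ for $0\le a\le a_0$.

The definition in [4] also requires $\operatorname{meas}\{t\mid\sigma(t)=a\}=0$ for $a>0$. We do not assume this.

With $\Gamma=\max\{\gamma,T/a_0\}$ we have $\operatorname{meas}\{t\mid\sigma(t)<b\}\le\Gamma b$ for every $b>0$. Letting $b\downarrow a$, we get

$$\operatorname{meas}\{t\mid\sigma(t)\le a\}\le\Gamma a,\qquad a\ge0. \tag{3.1}$$

In particular $\sigma>0$ almost everywhere. By (1), for almost all $t$ the point $\hat u(t)$ is then the only maximizer of a linear function on $U$, so it is one of the finitely many vertices of $U$. Thus $\hat u$ is essentially bounded and Section 2 applies.

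**Main inequality.** The remainder in (2.7) is controlled by the next lemma.

**Lemma 3.1.** *If $\sigma$ satisfies (3.1), then every $v\in L_\infty$ satisfies*

$$|v|_1^2\le2\Gamma|v|_\infty\int_0^T\sigma(t)|v(t)|dt.$$

*Proof.* The square $[0,T]^2$ is covered by the set $\{(s,t)\mid\sigma(s)\le\sigma(t)\}$ and its mirror image in the diagonal. The function $|v(s)||v(t)|$ is symmetric, so

$$|v|_1^2\le2\int_0^T|v(t)|\int_{\{s\,\mid\,\sigma(s)\le\sigma(t)\}}|v(s)|\,ds\,dt\le2\int_0^T|v(t)|\,|v|_\infty\Gamma\sigma(t)\,dt.\qquad\square$$

**Sufficiency for the basic problem.** The following statement contains [4, Theorem 3.3].

**Theorem 3.2.** *Suppose that an admissible process $(\hat u,\hat x)$ of problem (2.1)–(2.3) satisfies the refined maximum principle with the solution $p$ of*

$$\dot p=-A^*p,\qquad p(T)=-\nabla\phi(\hat x(T)).$$

*Then there is $\epsilon>0$ such that*

$$\phi(x(T))\ge\phi(\hat x(T))+|u-\hat u|_1^2$$

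*for all admissible processes $(u,x)$ with $|u-\hat u|_\infty<\epsilon$.*

*Proof.* Take $\epsilon<\delta_0/T$, so that (2.7) holds with $\mu=0$. The first three terms on its right-hand side vanish. By (1) and Lemma 3.1,

$$\phi(x(T))-\phi(\hat x(T))\ge\int_0^T\sigma|v|\,dt-K|v|_1^2\ge\left(\frac1{2\Gamma\epsilon}-K\right)|v|_1^2 .$$

The coefficient is at least $1$ for small $\epsilon$. $\square$

## 4. Problems with constraints

The three terms that vanished in the last proof account for the constraints in the problem

$$\phi(x(T))\to\inf, \tag{4.1}$$

$$\dot x=f(t,x)+g(t,x)u,\quad u\in U, \tag{4.2}$$

$$x(t)\in C,\qquad x(0)\in C_0,\qquad x(T)\in C_1. \tag{4.3}$$

Here $C$, $C_0$ and $C_1$ are arbitrary subsets of $R^n$. The conditions on the multipliers below are those of [4, Theorem 4.1].

**Theorem 4.1.** *Suppose that an admissible process $(\hat u,\hat x)$ of problem (4.1)–(4.3) satisfies the refined maximum principle with a function $p$ of bounded variation. Suppose also that (2.6) holds for a finite vector measure $\mu$ and that, for some $\kappa>0$ and $\theta\in(0,1]$,*

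$$\int_0^T\langle x-\hat x,d\mu\rangle\le0\quad\text{for each admissible process }(u,x), \tag{4.4}$$

$$\langle p(0),c-\hat x(0)\rangle\le-\kappa|c-\hat x(0)|^{2-\theta},\quad c\in C_0, \tag{4.5}$$

$$\langle p(T)+\nabla\phi(\hat x(T)),c-\hat x(T)\rangle\ge0,\quad c\in C_1. \tag{4.6}$$

*Then there is $\epsilon>0$ such that*

$$\phi(x(T))\ge\phi(\hat x(T))+|x(0)-\hat x(0)|^2+|u-\hat u|_1^2$$

*for all admissible processes $(u,x)$ with $|u-\hat u|_\infty<\epsilon$ and $|x(0)-\hat x(0)|<\epsilon$.*

*Proof.* Take $\epsilon<\delta_0/(1+T)$, so that (2.7) holds. The first two terms on its right-hand side are nonnegative by (4.6) and (4.4). The third is at least $\kappa\epsilon^{-\theta}|y(0)|^2$ by (4.5). The fourth is at least $|v|_1^2/(2\Gamma\epsilon)$ by (1) and Lemma 3.1. Therefore

$$\phi(x(T))-\phi(\hat x(T))\ge\left(\frac{\kappa}{\epsilon^{\theta}}-K\right)|y(0)|^2+\left(\frac1{2\Gamma\epsilon}-K\right)|v|_1^2 .$$

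Both coefficients are at least $1$ for small $\epsilon$. $\square$

**Note.** The restriction $|x(0)-\hat x(0)|<\epsilon$ is void when $C_0$ is a point. It is not written in [4], but the last step of the proof there requires it, since a multiple of $|y(0)|^{2-\theta}$ has to dominate a multiple of $|y(0)|^2$. Note also that the polyhedral structure of $U$ served only to bound $\hat u$. Both theorems therefore hold for an arbitrary control set if $\hat u$ is essentially bounded.

## 5. Illustrative examples

The first example shows that the restriction on the initial state is necessary. The second shows that condition (2) and the constant in Lemma 3.1 are sharp.

**Example 1.** Take the scalar problem

$$\begin{aligned}&x(1)-x^2(1)\to\inf,\\&\dot x=u,\quad u\in[0,1],\\&x(0)\in[0,2],\end{aligned}$$

with $C=C_1=R$. The process $\hat u\equiv0$, $\hat x\equiv0$ satisfies the hypotheses of Theorem 4.1 with $p\equiv-1$, $\mu=0$, $\sigma(t)=t$ and $\gamma=a_0=\kappa=\theta=1$. The additional condition of [4] on the level sets of $\sigma$ holds as well. However, the admissible process $u\equiv0$, $x\equiv2$ has the same control and has cost $-2<0$. So closeness of the controls alone is not enough, even when $\hat x(0)$ is a vertex of a polyhedron $C_0$.

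**Example 2.** Let $\sigma$ be a $C^2$ function, nonnegative on $[0,T]$, and take the problem

$$\begin{aligned}&x_1(T)-x_2^2(T)\to\inf,\\&\dot x_1=\sigma(t)u,\quad\dot x_2=u,\quad u\in[0,1],\\&x_1(0)=x_2(0)=0.\end{aligned}$$

The cost of a control $u$ is $\int_0^T\sigma u\,dt-|u|_1^2$. For $\hat u\equiv0$ we have $p\equiv(-1,0)$, and (1) holds with equality. By Theorem 3.2, condition (2) makes $\hat u$ a weak local minimizer.

Conversely, suppose that $\hat u$ is a weak local minimizer, and put $m(a)=\operatorname{meas}\{t\in[0,T]\mid\sigma(t)<a\}$. For a small $\eta>0$ independent of $a$, the control equal to $\eta$ where $\sigma<a$ and to $0$ elsewhere has nonnegative cost. This cost is at most $\eta a\,m(a)-\eta^2m(a)^2$, so $m(a)\le a/\eta$. In this family of problems, condition (2) is thus necessary as well as sufficient.

Finally, let $\sigma(t)=t$, so that (3.1) holds with $\Gamma=1$. By Lemma 3.1 the cost is nonnegative whenever $|u|_\infty\le1/2$. The constant control $u\equiv\eta$ has cost $\eta T^2(1/2-\eta)$, which is negative for $\eta>1/2$. The lemma therefore gives the exact radius of optimality, and its factor $2$ cannot be reduced.
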